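\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Undecidability of destructive topology structures\\ in multi-agent controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leader-follower system on an unweighted undirected graph is uncontrollable exactly when its followers contain a set of destructive nodes, that is, the support of a Laplacian eigenvector. The topology structures of two and of three destructive nodes are known. In this paper it is proved that no algorithm lists the topology structures of $k$ destructive nodes for all $k$. Moreover, it is undecidable whether a controllable network can be made uncontrollable by adding leaders, even if its followers form a path, each of its leaders has two neighbors, and its degrees are at most five. The key step is a design method that converts any polynomial into a network whose uncontrollable extensions display the integer zeros of the polynomial as differences of node degrees. It follows that the sets of degree differences for which a fixed structure admits uncontrollability are exactly the recursively enumerable sets. In contrast, for a path of followers whose leaders each have one follower neighbor, the problem of added leaders is solved by a necessary and sufficient graphical condition.
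\end{abstract}

\section{Introduction}

Reading the controllability of a network from its topology has been a goal of the multi-agent literature since the leader-follower problem was posed in \cite{Tanner2004}. For one given graph, a rank computation settles the question. What is sought is a rule that covers infinitely many graphs at once and tells which patterns of interconnection can spoil controllability. The subject of this paper is whether such a rule can be found for all patterns.

The algebraic side of the problem is well understood. A system is uncontrollable if and only if some eigenvector of the Laplacian vanishes at all leaders \cite{Ji2009}. On the graphical side, symmetries and equitable partitions give sufficient conditions for uncontrollability \cite{Rahmani2009}, and zero forcing sets give sufficient conditions for controllability \cite{Monshizadeh2014}. Complete answers exist for special families such as paths and cycles \cite{Parlangeli2012}. Ways of enlarging a network that preserve controllability were studied in \cite{Hudoba2016}.

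A route to a complete characterization was proposed by Ji, Chen and Yu \cite{Ji2015}; see also \cite{Ji2017}. They called the nodes in the support of such an eigenvector controllability destructive nodes, and classified their topology structures by the number of nodes. For two and three nodes they obtained lists that are valid in graphs of any size. For four nodes they derived equations that the node degrees must satisfy \cite[Lemma 3]{Ji2015}, and treated the graphs with five nodes. Graphs with six nodes were analyzed in \cite{Ji2021}. The same supports appear under the name of perfect critical sets in \cite{Dai2019,Dai2021}, where they are used for leader selection. The characterization of those with $k\ge4$ nodes is raised as a problem in \cite{Dai2019}.

Here it is shown that this classification cannot be completed by any algorithm. The degree equations that first appear for four nodes become, for more nodes, as complicated as arbitrary Diophantine equations. For every integer polynomial we design a controllable network in which the followers form a path, every leader has two neighbors, and all degrees are at most five. Adding leaders can make this network uncontrollable if and only if the polynomial has an integer zero (Theorem \ref{thm:design}). Three consequences follow.
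\begin{itemize}
\item It is undecidable whether a given topology structure belongs to a set of destructive nodes in some graph, and whether a given network stays controllable under every addition of leaders (Theorem \ref{thm:undec}).
\item Every recursively enumerable set is the set of degree differences for which some fixed structure admits uncontrollability. Thus the degree conditions are undecidable already for one fixed number of followers (Theorem \ref{thm:re}).
\item When added leaders can destroy controllability, the number required has no computable bound in terms of the size of the network (Theorem \ref{thm:growth}).
\end{itemize}
Two positive results mark the boundary. For a path of followers whose leaders each have one follower neighbor, the problem of added leaders has an explicit graphical solution (Theorem \ref{thm:single}). For any network, it is solvable in polynomial time if a new leader may have arbitrary nonnegative rational link weights, although it stays undecidable for integer weights (Theorem \ref{thm:weights}).

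Undecidability is known for other control problems \cite{Blondel2000}, and Hilbert's tenth problem has been applied to quantum control \cite{Bondar2020}. The closest antecedent of our method is the theorem of Lipshitz \cite{Lipshitz1978b} that addition and divisibility have an undecidable existential theory in the ring of integers of a real quadratic field. That theorem is not used below, but it suggested working with an irrational eigenvalue. The tasks specific to networks are to force such an eigenvalue whatever leaders are added, and to carry out arithmetic within the eigen-condition of a path.

\section{Preliminaries}

A \emph{network} is a connected, undirected, unweighted simple graph $\G$ with followers $v_1,\ldots,v_n$ and leaders $v_{n+1},\ldots,v_{n+l}$, where $n,l\ge1$. Nodes are often identified with their indices. The neighbor set of $v_j$ is $\mathcal N_j$, its degree is $d_j=|\mathcal N_j|$, and $\mathcal N_{jf}$ is the set of its follower neighbors. The leader states $z$ are the control inputs. The follower states $x$ obey the neighbor based rule
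\begin{equation}\label{eq:sys}
\dot x=-\F x-\R z,
\end{equation}
where $[\F\ \ \R]$ consists of the first $n$ rows of the Laplacian $\mathcal L$ of $\G$. The network is called controllable if \eqref{eq:sys} is. Connectedness makes $\F$ positive definite, and $\mathcal L\one=0$ gives $\F\one=-\R\one$. Hence
\begin{equation}\label{eq:rowsum}
\one^T\F y=0\quad\text{whenever}\quad \R^Ty=0.
\end{equation}

\begin{proposition}[\cite{Tanner2004,Ji2009}]\label{prop:pbh}
A network is uncontrollable if and only if there are a real $\lambda$ and a nonzero $y\in\mathbb R^n$ with
\begin{align}
\sum_{i\in\mathcal N_{jf}}y_i&=(d_j-\lambda)y_j, && j=1,\ldots,n,\label{eq:foll}\\
\sum_{i\in\mathcal N_{jf}}y_i&=0, && j=n+1,\ldots,n+l.\label{eq:lead}
\end{align}
Every such $y$ satisfies
\begin{equation}\label{eq:sum}
y_1+\cdots+y_n=0.
\end{equation}
\end{proposition}
\begin{proof}
Equations \eqref{eq:foll} and \eqref{eq:lead} read $\F y=\lambda y$ and $\R^Ty=0$, which is the Popov--Belevitch--Hautus test. By \eqref{eq:rowsum}, $\lambda\one^Ty=0$, and $\lambda>0$.
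\end{proof}

Equations \eqref{eq:foll} and \eqref{eq:lead} say that $y$, extended by zeros, is an eigenvector of $\mathcal L$. If the followers form the path $v_1,\ldots,v_n$, then \eqref{eq:foll} becomes
\begin{equation}\label{eq:path}
y_{j-1}+y_{j+1}=(d_j-\lambda)y_j,\quad j=1,\ldots,n,\qquad y_0=y_{n+1}=0.
\end{equation}
In a nonzero solution of \eqref{eq:path}, no two consecutive terms of $y_0,\ldots,y_{n+1}$ vanish.

\begin{definition}
A proper subset $S$ of the nodes of a connected graph is a \emph{destructive set} if it is the support of an eigenvector of $\mathcal L$. It is \emph{minimal} if it contains no other destructive set.
\end{definition}

Thus a network is uncontrollable exactly when its followers contain a minimal destructive set.

\begin{definition}
The \emph{trace} on $S$ of a node $v_j\notin S$ is $\mathcal N_j\cap S$. The \emph{topology structure} of $S$ is the pair $(H,\T)$, where $H$ is the subgraph induced on $S$ and $\T$ is the set of nonempty traces on $S$. A structure is \emph{destructive} if it is the structure of a destructive set in some connected graph. The structure of a network is that of its follower set, and the trace of a leader is its trace on that set.
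\end{definition}

A structure records which kinds of outside neighbors occur, but not how many there are of each kind. There are finitely many structures on $k$ nodes. In this language, Lemmas 1 and 2 of \cite{Ji2015} say that for $|S|=2,3$ the destructive structures are those with $\T=\{S\}$. The problem considered here is the general one: \emph{determine, for each $k$, the destructive structures on $k$ nodes.} It will be approached through the following notion.

\begin{definition}
An \emph{extension} of a network $\G$ is a network obtained by adding zero or more leaders, together with any edges incident to them. $\G$ is \emph{permanently controllable} if all its extensions are controllable.
\end{definition}

A new leader supplies a new input, but it also changes the degrees of its neighbors. Controllability can therefore be lost.

\begin{example}
Let four followers form a path, with $m\ge1$ leaders of trace $\{1,2\}$ and $m'\ge0$ leaders of trace $\{3,4\}$. By \eqref{eq:lead} and \eqref{eq:sum}, a vector as in Proposition \ref{prop:pbh} can be scaled to $[1,-1,c,-c]^T$. Then \eqref{eq:path} holds if and only if $\lambda=m+2$, $c=-1$ and $m'=m$. So the network with $(m,m')=(1,0)$ is controllable, and its extension with $(m,m')=(1,1)$ is not.
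\end{example}

A set is recursively enumerable if some algorithm lists its elements. We use the Davis--Putnam--Robinson--Matiyasevich theorem in its standard form over the integers.

\begin{proposition}[\cite{Matiyasevich1993}]\label{prop:dprm}
For every recursively enumerable set $E\subseteq\Z^\nu$ there is a polynomial $Q$ with integer coefficients such that
\[
E=\{t\in\Z^\nu \mid Q(t,t')=0\text{ for some integer vector }t'\}.
\]
In particular, no algorithm decides whether a polynomial with integer coefficients has an integer zero.
\end{proposition}

\section{Topology structures of destructive nodes}

\subsection{Leaders with a single neighbor}

\begin{theorem}\label{thm:single}
Suppose that the followers form a path and that each leader has exactly one follower neighbor. Let $Z$ be the set of these neighbors, and call the components left after deleting $Z$ from the path \emph{gaps}. The network is permanently controllable if and only if at least one of the following holds:
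\begin{itemize}
\item[\emph{i)}] $Z$ contains an end of the path or two consecutive followers;
\item[\emph{ii)}] every gap has at most two nodes, and $n-|Z|$ is odd.
\end{itemize}
\end{theorem}
\begin{proof}
(\emph{Necessity}) Suppose that neither condition holds. If $n-|Z|$ is even, put $Z'=Z$. Otherwise some gap has at least three nodes, and $Z'$ is obtained by adding its second node to $Z$. In both cases $Z'$ contains no end and no two consecutive followers, and $n-|Z'|$ is even.

On the followers outside $Z'$, form the auxiliary graph with edges $\{j-1,j+1\}$, $j\in Z'$. It is a disjoint union of paths, an even number of which have an odd number of nodes. Assign $1$ and $-1$ alternately along each of these paths, choosing the initial signs so that the total is zero. Assign $0$ to $Z'$. The resulting nonzero vector $y$ satisfies $\R^Ty=0$, $\one^Ty=0$, and $(\F y)_j=0$ for $j\in Z'$.

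For $j\notin Z'$ put $\mu_j=K-(\F y)_j/y_j$, where the integer $K$ is so large that all $\mu_j$ are positive. By \eqref{eq:rowsum}, $\sum_{j\notin Z'}\mu_jy_j=0$. So the integers $\mu_j$ have the same sum over the nodes with $y_j=1$ as over those with $y_j=-1$. One can therefore add leaders, each adjacent to one node of either sign, so that each $j\notin Z'$ gains exactly $\mu_j$ neighbors. In this extension $y$ satisfies \eqref{eq:foll} and \eqref{eq:lead} with $\lambda=K$.

(\emph{Sufficiency}) Suppose that some extension is uncontrollable, and take $\lambda,y$ from Proposition \ref{prop:pbh}. Then $y$ vanishes on $Z$. Condition i) would give two consecutive zeros in \eqref{eq:path}, so it fails.

Assume ii). Each $j\notin Z$ is next to an index in $Z\cup\{0,n+1\}$, so $y_j\ne0$. Some gap consists of one node $j$, and there \eqref{eq:path} gives $\lambda=d_j\in\Z$. In a gap $\{j,j+1\}$, both $y_{j+1}/y_j$ and $y_j/y_{j+1}$ are then integers, so $|y_j|=|y_{j+1}|$. For $j\in Z$ one has $y_{j+1}=-y_{j-1}$. Thus $y$ has an odd number of nonzero entries, all of the same modulus. This contradicts \eqref{eq:sum}.
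\end{proof}

\subsection{Leaders with two neighbors}

\subsubsection{Arithmetic of three consecutive entries}

Let $\tau$ be either root of $\tau^2+\tau=1$. Everything in this part holds for both roots. Each element of the ring $\Z[\tau]$ has a unique expression $a\tau+b$ with $a,b\in\Z$. The elements $1$, $\tau$ and $\tau-1$ are units, because $\tau(\tau+1)=1$ and $\tau-1=-\tau^2$.

\begin{definition}
For $p,q,r\in\Z[\tau]$, write $[p,q,r]$ if
\[
p+r=(\tau+c)q\quad\text{for some }c\in\Z.
\]
A \emph{triple system} is a finite list of ordered triples of symbols. Three symbols are constants, with values $1$, $\tau-1$ and $-2\tau$. The others are unknowns. A \emph{solution} assigns values in $\Z[\tau]$ to the unknowns so that $[p,q,r]$ holds for every listed triple.
\end{definition}

If $\lambda+\tau$ is an integer, this is the relation that \eqref{eq:path} imposes on three consecutive entries when the degree $d_j$ is not known.

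\begin{lemma}\label{lem:arith}
Let $P\in\Z[t_1,\ldots,t_\nu]$, $\nu\ge1$, be computed from $1,t_1,\ldots,t_\nu$ by $\sigma$ additions, subtractions and multiplications. One can construct a triple system with $O(\sigma+\nu)$ triples, whose unknowns include $t_1,\ldots,t_\nu$, such that for either choice of $\tau$:
\begin{itemize}
\item[\emph{a)}] the values of $(t_1,\ldots,t_\nu)$ in solutions are exactly the integer zeros of $P$;
\item[\emph{b)}] in every solution, the first or the second entry of each triple is a unit;
\item[\emph{c)}] all three constants occur, and for each $i$ there is a designated triple whose values are $(\tau,1,t_i)$ in every solution.
\end{itemize}
\end{lemma}
\begin{proof}
For $a\in\Z$, expanding $(\tau+c)(\tau+a)-1$ shows that
\begin{equation}\label{eq:prod}
[1,\tau+a,r]\iff r=(a+c-1)\tau+ac\ \text{ for some }c\in\Z.
\end{equation}
Begin with the true relation $[1,\tau-1,-2\tau]$, so that all constants occur. Next take an unknown $\theta$ with
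\[
[1,1,\theta],\qquad [1,\theta,\theta],\qquad [1,\theta,-2\tau].
\]
The first relation says that $\theta=\tau+a$ with $a\in\Z$. By \eqref{eq:prod}, the second says that $a+c=2$ and $ac=a$ for some $c$, that is, $a\in\{0,1\}$. The third says that $a+c=-1$ and $ac=0$ for some $c$, that is, $a\in\{0,-1\}$. Together they are equivalent to $\theta=\tau$. So a symbol with value $\tau$ is available from now on.

Each of the following conditions can be expressed by a fixed number of triples, with fresh auxiliary unknowns.

\emph{Integrality.} The condition $a\in\Z$ is equivalent to $[\tau,1,a]$.

\emph{Congruence.} For $u\in\{1,\tau,\tau-1\}$, the condition $\xi-\eta\in\Z u$ holds if and only if $[\xi,u,\zeta]$ and $[\eta,u,\zeta]$ for some $\zeta$. One direction follows by subtraction. For the other, take $\zeta=\tau u-\xi$.

\emph{Coordinates.} For integers $a,b$, the condition $\xi=a\tau+b$ holds if and only if some $\eta$ satisfies
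\[
\eta-\tau\in\Z\tau,\qquad \eta-a\in\Z(\tau-1),\qquad \xi-\eta\in\Z,\qquad \xi-b\in\Z\tau .
\]
Indeed, the first two conditions say that $\eta=a\tau$. The last two then fix the two coordinates of $\xi$.

\emph{Addition.} For integers $a,b,e$, one has $a+b=e$ if and only if $(a\tau+b)-e\in\Z(\tau-1)$. This also expresses subtraction.

\emph{Multiplication.} For integers $a,b,e$, by \eqref{eq:prod}, one has $ab=e$ if and only if
\[
[\,1,\ \tau+a,\ (a+b-1)\tau+e\,].
\]
The entries of this triple are supplied by the preceding conditions.

Now introduce an integer unknown for each $t_i$ and for the result of each operation in the computation of $P$. Impose the $\sigma$ operations, and impose $e+1=1$ on the final result $e$. This gives a). Every triple used has first entry $1$ or second entry in $\{1,\tau,\tau-1\}$, which gives b). The integrality triples of the $t_i$ give c).
\end{proof}

The next lemma allows unrelated triples to be placed one after another on a path. It is essential that the length does not depend on the values.

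\begin{lemma}\label{lem:segment}
Suppose that $[p,q,r]$ holds and that $p$ or $q$ is a unit. Then there are $w_0,\ldots,w_{86}\in\Z[\tau]$ such that
\[
w_0=w_1=w_{85}=w_{86}=1,\qquad (w_{36},w_{37},w_{38})=(p,q,r),
\]
and $[w_{i-1},w_i,w_{i+1}]$ holds for $i=1,\ldots,85$.
\end{lemma}
\begin{proof}
Call the passage from a pair $(u,v)$ to $(v,\xi v-u)$ a \emph{move} if $\xi\in\Z[\tau]$, and a \emph{step} if $\xi\in\tau+\Z$. We first show that every move can be carried out by exactly twelve steps. Put
\[
M(\xi)=\begin{bmatrix}\xi&-1\\1&0\end{bmatrix},\qquad U(\eta)=\begin{bmatrix}1&\eta\\0&1\end{bmatrix}.
\]
A move multiplies the column $[v,u]^T$ by $M(\xi)$, and $U(\eta)M(\xi)=M(\xi+\eta)$. Since $\tau$ is $2\cos(2\pi/5)$ or $2\cos(4\pi/5)$, the eigenvalues of $M(\tau)$ are distinct fifth roots of unity. Hence $M(\tau)^5=I$ and
\[
U(m)=M(\tau+m)M(\tau)^4,\qquad m\in\Z.
\]
If $\xi\eta=1$, direct multiplication gives $M(\xi)M(\eta)M(\xi)=-\diag(\xi,\eta)$. Thus
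\[
\Delta=M(\tau)M(\tau+1)M(\tau)=-\diag(\tau,\tau^{-1}),\qquad \Delta^{-1}=M(\tau+1)M(\tau)M(\tau+1).
\]
The usual conjugation of an elementary matrix by a diagonal one gives $\Delta U(m)\Delta^{-1}=U(m\tau^2)$. As $\tau^2=1-\tau$, every $\xi\in\Z[\tau]$ equals $\tau+c+m\tau^2$ for some integers $c,m$. Therefore
\[
M(\xi)=\Delta\,M(\tau+m)M(\tau)^4\,\Delta^{-1}M(\tau+c),
\]
which consists of $3+5+3+1=12$ steps.

Now consider the sequence
\begin{align*}
&1,\ 1,\ 1,\ p,\ q,\ r,\ -q,\ p,\ 1,\ 1 &&\text{if $p$ is a unit,}\\
&1,\ 1,\ -q,\ p,\ q,\ r,\ -q,\ 1,\ 1,\ 1 &&\text{if $q$ is a unit.}
\end{align*}
Every interior term divides the sum of its two neighbors in $\Z[\tau]$. Indeed, in each case the term is a unit, or the sum is zero, or the term is $\pm q$ and the sum is $p+r$. So three moves lead from $(1,1)$ to $(p,q)$, one step leads to $(q,r)$, and four moves lead back to $(1,1)$. Replacing each of the seven moves by twelve steps gives $36+1+48=85$ steps. Let $(w_i,w_{i+1})$ be the pair reached after $i$ of them.
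\end{proof}

\subsubsection{A design method for Diophantine equations}

Given $P$, take the triple system of Lemma \ref{lem:arith} and number its triples $0,\ldots,N-1$. Put
\[
h=5+85N,\qquad n=5+170N,\qquad j^*=n+6-j\quad(6\le j\le n).
\]
The map $j\mapsto j^*$ is the reflection that exchanges $\{6,\ldots,h\}$ and $\{h+1,\ldots,n\}$. The network $\G_P$ is designed in four steps. There are no edges between its leaders.

\emph{Step 1} The followers form the path $v_1,\ldots,v_n$. For $k=0,\ldots,N-1$, label the followers $85k+41$, $85k+42$, $85k+43$ with the three symbols of triple $k$, in order. Let $j_i$ be the middle follower of the designated triple for $t_i$.

\emph{Step 2} For each $j=6,\ldots,h$, add a leader with trace $\{j,j^*\}$.

\emph{Step 3} Whenever followers $i<j$ carry successive occurrences of the same symbol, add a leader with trace $\{i^*,j\}$.

\emph{Step 4} Let $s_1,s_2,s_3$ be the last followers labelled with the constants $1$, $\tau-1$, $-2\tau$, respectively. Add six leaders, with traces
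\[
\{1,s_1^*\},\quad\{5,s_1^*\},\quad\{2,s_2^*\},\quad\{4,s_2^*\},\quad\{3,s_3^*\},\quad\{3,s_3^*\}.
\]

The nodes $s_1^*,s_2^*,s_3^*$ have degree five, and all other degrees are at most four. In particular $d_2=3$ and $d_3=4$. The first five followers have no mirror images. Their purpose is to force an irrational eigenvalue.

\begin{lemma}\label{lem:sound}
Consider any network whose followers form the path of Step 1 and in which every trace of Steps 2--4 occurs. Let $\lambda,y$ be as in Proposition \ref{prop:pbh}, scaled so that $y_1=1$. Then $\tau=d_2-\lambda$ satisfies $\tau^2+\tau=1$. Moreover,
\[
d_2=d_3\qquad\text{and}\qquad P(d_{j_1}-d_2,\ldots,d_{j_\nu}-d_2)=0.
\]
\end{lemma}
\begin{proof}
The scaling is possible since $y_0=0$ implies $y_1\ne0$. Apply \eqref{eq:lead}. Step 2 gives $y_{j^*}=-y_j$. Step 3 then shows that followers with the same label have the same entry. Step 4 gives
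\begin{equation}\label{eq:const}
y_1=y_5=y_{s_1},\qquad y_2=y_4=y_{s_2},\qquad y_3=y_{s_3}.
\end{equation}
The entries $y_6,\ldots,y_n$ cancel in pairs, so \eqref{eq:sum} reduces to $y_1+\cdots+y_5=0$. With $b=y_2$, the first five entries are therefore $1,\ b,\ -2-2b,\ b,\ 1$.

Put $m=d_2-d_1$ and $m'=d_3-d_1$. For $j=1$, \eqref{eq:path} gives $d_1-\lambda=b$. For $j=2,3$ it gives $(b+m)b=-1-2b$ and $(b+m')(-2-2b)=2b$, that is,
\begin{equation}\label{eq:quad}
b^2+(m+2)b+1=0,\qquad b^2+(m'+2)b+m'=0.
\end{equation}
If $b$ were rational, the first equation would give $b=\pm1$. The second would then read $2m'+3=0$ or $-1=0$, which is impossible. So $b$ is irrational. Subtracting the two equations gives $(m-m')b=m'-1$, whence $m=m'=1$. Thus $d_2=d_3$ and $b^2+3b+1=0$. It follows that $\tau=d_2-\lambda=b+1$ satisfies $\tau^2+\tau=1$, and
\begin{equation}\label{eq:head}
(y_1,\ldots,y_5)=(1,\ \tau-1,\ -2\tau,\ \tau-1,\ 1).
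\end{equation}

Equation \eqref{eq:path} now reads
\begin{equation}\label{eq:rec}
y_{j-1}+y_{j+1}=(\tau+d_j-d_2)y_j .
\end{equation}
By induction all $y_j$ lie in $\Z[\tau]$, and $[y_{j-1},y_j,y_{j+1}]$ holds for every $j$. By \eqref{eq:const} and \eqref{eq:head}, the followers labelled with constants carry the correct values. So the labelled entries form a solution of the triple system, and $P(t)=0$ for the values $t_i$ in this solution. Finally, \eqref{eq:rec} at $j=j_i$ reads $\tau+t_i=\tau+d_{j_i}-d_2$.
\end{proof}

\begin{theorem}\label{thm:design}
Let $P$, $\nu$ and $\sigma$ be as in Lemma \ref{lem:arith}. The network $\G_P$ is controllable and has $O(\sigma+\nu)$ nodes. Its followers form a path, each leader has two neighbors, and all degrees are at most five. Moreover, one can construct a topology structure $\Sigma_P$ on this path, with traces of sizes two and five, such that the following are equivalent for every $t\in\Z^\nu$:
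\begin{itemize}
\item[\emph{i)}] $P(t)=0$;
\item[\emph{ii)}] some uncontrollable extension of $\G_P$ has $d_{j_i}-d_2=t_i$ for $i=1,\ldots,\nu$;
\item[\emph{iii)}] some uncontrollable network with structure $\Sigma_P$ has $d_{j_i}-d_2=t_i$ for $i=1,\ldots,\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
The size and shape of $\G_P$ follow from the design. Since $d_2\ne d_3$ in $\G_P$, Lemma \ref{lem:sound} shows that it is controllable.

The traces of $\Sigma_P$ are defined to be those of $\G_P$, the reflection $\{i,j^*\}$ of each trace $\{i^*,j\}$ of Step 3, and the three sets
\[
T_0=\{1,2,3,4,5\},\qquad T_1=\{1,2,s_1,s_2,s_3\},\qquad T_2=\{4,5,s_1,s_2,s_3\}.
\]
By Lemma \ref{lem:sound}, each of ii) and iii) implies i). Conversely, let $P(t)=0$. We construct an uncontrollable extension of $\G_P$ that has structure $\Sigma_P$ and the required degree differences.

\emph{The eigenvector.} Fix a root $\tau$ and a solution of the triple system with the given $t$. Define $y_1,\ldots,y_5$ by \eqref{eq:head}. By Lemma \ref{lem:arith} b), Lemma \ref{lem:segment} applies to the values of each triple $k$. Put $y_{85k+5+i}=w_i$ for $i=1,\ldots,85$, where $w$ is the resulting sequence. This defines $y_6,\ldots,y_h$, and each labelled follower receives the value of its symbol. Finally put $y_{j^*}=-y_j$ for $j=6,\ldots,h$, and $y_0=y_{n+1}=0$.

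The entries of $y$ cancel on every trace of size two. On each of $T_0,T_1,T_2$ their sum is $2+2(\tau-1)-2\tau=0$. Thus \eqref{eq:lead} holds in every network with structure $\Sigma_P$.

\emph{The required degrees.} There are integers $c_j$ with
\begin{equation}\label{eq:cj}
y_{j-1}+y_{j+1}=(\tau+c_j)y_j,\qquad j=1,\ldots,n.
\end{equation}
For the first five followers, \eqref{eq:head} and $y_6=1$ give $c_1=-1$ and $c_2=\cdots=c_5=0$. For $6\le j<h$, Lemma \ref{lem:segment} supplies $c_j$, since each sequence begins and ends with $1,1$. At $j=h$ one has $y_h=1$, and the next entry is $-1$ instead of $w_{86}=1$. This lowers the integer supplied by Lemma \ref{lem:segment} by two. By reflection, take $c_{j^*}=c_j$ for $7\le j\le h$. Since $y_5=y_6=1$ and $y_{n+1}=0$, take $c_n=c_6-1$.

If $d_j=K+c_j$ for all $j$ and some integer $K$, then \eqref{eq:cj} is \eqref{eq:path} with $\lambda=K-\tau$. The path contributes one to the degrees of $v_1,v_n$ and two to the other degrees. So it suffices to arrange that
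\begin{itemize}
\item each of the followers $1,\ldots,5$ has $K-2$ leader neighbors;
\item for $6\le j\le h$, each of $j$ and $j^*$ has $K-2+c_j$ leader neighbors.
\end{itemize}

\emph{The extension.} Add to $\G_P$ one leader for each reflected trace $\{i,j^*\}$, one with trace $T_1$ and one with trace $T_2$. Each of $1,\ldots,5$ now has two leader neighbors. Also $j$ and $j^*$ have equally many. Indeed, the reflected traces balance Step 3, while $T_1,T_2$ give each $s_i$ two leaders, as Step 4 does for $s_i^*$.

Choose $K>4$ so large that each required number is at least the present one. Add $K-4$ leaders with trace $T_0$, and for each $j=6,\ldots,h$ the missing number of leaders with trace $\{j,j^*\}$. The resulting extension has structure $\Sigma_P$, and it is uncontrollable by Proposition \ref{prop:pbh}. Since $(y_{j_i-1},y_{j_i},y_{j_i+1})=(\tau,1,t_i)$, it has $d_{j_i}-d_2=c_{j_i}=t_i$.
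\end{proof}

\begin{remark}
The vector \eqref{eq:head} is a Laplacian eigenvector of the path with five nodes. Joining pieces of an eigenvector across an edge with equal or opposite entries, as was done above, is in the spirit of the edge and alternating principles of Merris \cite{Merris1998}.
\end{remark}

\subsection{Destructive nodes of arbitrary number}

\begin{lemma}\label{lem:mult}
Let $S$ be a set of followers of a network $\G$, with topology structure $(H,\T)$. If $(H,\T')$ is destructive for some $\T'\supseteq\T$, then $S$ is a destructive set in some extension of $\G$.
\end{lemma}
\begin{proof}
Let $\G'$ be a connected graph in which $S$ is a destructive set with structure $(H,\T')$. Let $y$ be the restriction to $S$ of a corresponding eigenvector, with eigenvalue $\lambda$. By Proposition \ref{prop:pbh}, applied to $\G'$ with follower set $S$, the entries of $y$ sum to zero on $S$ and on every $T\in\T'$. They therefore sum to zero on $S\setminus T$ as well.

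Suppose that $e$ nodes of $\G$ outside $S$ have a nonempty trace on $S$. For each of them whose trace $T$ differs from $S$, add a leader with trace $S\setminus T$. Every node of $S$ now has exactly $e$ neighbors outside $S$. Next, for each node of $\G'$ outside $S$ with a nonempty trace, add a leader with that trace. In the resulting extension the degrees in $S$ exceed those in $\G'$ by $e$, and $y$ sums to zero on all traces on $S$. So $y$, extended by zeros, is an eigenvector with eigenvalue $\lambda+e$.
\end{proof}

\begin{theorem}\label{thm:undec}
Each of the following problems is undecidable.
\begin{itemize}
\item[\emph{a)}] Given a controllable network whose followers form a path, whose leaders each have two neighbors, and whose degrees are at most five, decide whether it is permanently controllable.
\item[\emph{b)}] Given a topology structure on a path, with traces of sizes two and five, decide whether all networks with this structure are controllable.
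\item[\emph{c)}] Given a topology structure, decide whether it is destructive.
\item[\emph{d)}] Given a topology structure, decide whether it is the structure of a minimal destructive set in some connected graph.
\end{itemize}
In particular, no algorithm takes $k$ as input and returns the list of destructive structures on $k$ nodes.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:design}, the answer to a) for $\G_P$, and to b) for $\Sigma_P$, is negative exactly when $P$ has an integer zero. Proposition \ref{prop:dprm} gives a) and b).

Given a network $\G$, form the finite list of all structures $(H,\T')$, where $(H,\T)$ is the structure in $\G$ of a nonempty set $S$ of followers and $\T'\supseteq\T$ is a family of nonempty subsets of $S$. If the list contains a destructive structure, then $\G$ has an uncontrollable extension by Lemma \ref{lem:mult}. Conversely, the followers of an uncontrollable extension contain a minimal destructive set, and its structure in the extension is on the list. An algorithm for c) or d) would thus solve a).
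\end{proof}

\begin{remark}
Controllability of a single given network is decidable by the rank test. Hence the structures that admit an uncontrollable network can be enumerated. By b), the remaining structures cannot. Therefore every sufficient condition for controllability that depends only on the topology structure, and that is verified by an algorithm from a finite certificate, misses infinitely many structures all of whose networks are controllable.
\end{remark}

\begin{remark}
Theorem \ref{thm:single} shows that two neighbors in a) cannot be reduced to one. If the followers need not form a path, one neighbor is enough for undecidability. To see this, turn every leader of $\G_P$ into a follower and attach a new pendant leader to it. By \eqref{eq:lead}, $y$ vanishes at the former leaders. Equation \eqref{eq:foll} at these nodes restores the constraints of Steps 2--4, and the proof of Theorem \ref{thm:design} applies.
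\end{remark}

For each fixed $k$ the list of destructive structures is finite. A complete characterization must also say for which degrees a structure leads to uncontrollability. The next theorem identifies the sets that arise in this way.

\begin{theorem}\label{thm:re}
A set $E\subseteq\Z^\nu$ is recursively enumerable if and only if there is a topology structure $\Sigma$ with nodes $j_0,\ldots,j_\nu$ such that $E$ is the set of vectors
\[
(d_{j_1}-d_{j_0},\ldots,d_{j_\nu}-d_{j_0})
\]
attained by uncontrollable networks with structure $\Sigma$. The structure can be taken on a path, with traces of sizes two and five. In particular, there is one fixed structure for which no algorithm decides, given an integer $t$, whether all networks with this structure and with $d_{j_1}-d_{j_0}=t$ are controllable.
\end{theorem}
\begin{proof}
(\emph{Necessity}) Take $Q$ from Proposition \ref{prop:dprm}, and put $\Sigma=\Sigma_Q$ and $j_0=2$. By Theorem \ref{thm:design}, the differences belonging to the first $\nu$ variables range over $E$.

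(\emph{Sufficiency}) Enumerate the networks with structure $\Sigma$ and apply the rank test to each.

For the last assertion, choose a recursively enumerable set $E\subseteq\Z$ that is not decidable.
\end{proof}

\begin{example}
There is a topology structure on a path, with two marked followers, such that the difference of their degrees in uncontrollable networks takes every prime value and no other value.
\end{example}

The characterizations in \cite{Ji2015,Ji2021} inspect graphs with five or six nodes. In general, no computable bound tells how far such an inspection has to go.

\begin{theorem}\label{thm:growth}
Let $f:\mathbb N\to\mathbb N$ be computable. For every sufficiently large $k$ there is a network as in Theorem \ref{thm:undec} a), with at most $k$ nodes, that has an uncontrollable extension but remains controllable whenever at most $f(k)$ leaders are added.
\end{theorem}
\begin{proof}
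One may assume that $f$ is nondecreasing. Let $Q(m,t_1,t')$ represent the set $\{(m,t_1)\mid m\ge1,\ t_1=f(m^2)+5\}$ as in Proposition \ref{prop:dprm}. For fixed $m\ge1$, the polynomial $P_m(t_1,t')=Q(m,t_1,t')$ is computed by $O(m)$ operations. So $\G_{P_m}$ has $O(m)$ nodes. For $m=\lceil\sqrt k\rceil$ and large $k$, this is at most $k$.

By Theorem \ref{thm:design}, $\G_{P_m}$ has an uncontrollable extension, and every such extension has
\[
d_{j_1}=d_2+f(m^2)+5>f(k)+5.
\]
In $\G_{P_m}$ itself $d_{j_1}\le5$, and each new leader raises this degree by at most one.
\end{proof}

\subsection{A leader with weighted links}

Let one leader, with state $z_0$, be added to a network through links of weights $\omega_1,\ldots,\omega_n\ge0$. This means that the term $\omega_j(z_0-x_j)$ is added to the dynamics of follower $j$. The new system is uncontrollable if and only if there are $\lambda$ and $y\ne0$ with
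\begin{equation}\label{eq:weighted}
(\F+\diag\omega)y=\lambda y,\qquad \R^Ty=0,\qquad \omega^Ty=0.
\end{equation}
As before, $\lambda>0$ and \eqref{eq:rowsum} give $\one^Ty=0$.

The following procedure is a linear variant of zero forcing \cite{Monshizadeh2014}. Put $W_0=\{y\mid\R^Ty=0,\ \one^Ty=0\}$. Let $Z_i$ be the set of coordinates that vanish identically on $W_i$, and put
\[
W_{i+1}=\{y\in W_0\mid(\F y)_j=0\text{ for all }j\in Z_i\}.
\]
By induction the subspaces $W_i$ decrease and the sets $Z_i$ increase. So they reach final values $W$ and $Z$ within $n+1$ rounds.

\begin{theorem}\label{thm:weights}
For any network, some nonnegative rational weights make the new system uncontrollable if and only if $W\ne\{0\}$, which can be tested in polynomial time. The same criterion holds for nonnegative real weights. For nonnegative integer weights the question is undecidable, even for the networks of Theorem \ref{thm:undec} a).
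\end{theorem}
\begin{proof}
(\emph{Necessity}) Let $y\ne0$ satisfy \eqref{eq:weighted} with real weights. Then $y\in W_0$. If $y\in W_i$, then $(\F y)_j=(\lambda-\omega_j)y_j=0$ for $j\in Z_i$, so $y\in W_{i+1}$. Hence $y\in W$.

(\emph{Sufficiency}) The subspace $W$ is rational. If it is nonzero, it contains a nonzero rational vector $y$ that vanishes only on $Z$. Since $(\F y)_j=0$ on $Z$, there are rational numbers $\rho_j$ with $(\F y)_j=\rho_jy_j$ for all $j$. Take an integer $\lambda>\max_j\rho_j$ and put $\omega_j=\lambda-\rho_j$. Then $(\F+\diag\omega)y=\lambda y$, and $\omega^Ty=\lambda\one^Ty-\one^T\F y=0$ by \eqref{eq:rowsum}.

Each round of the procedure consists of rank computations with rows of $\F$, $\R^T$, $\one^T$ and the identity matrix. So the test takes polynomial time.

For integer weights, consider $\G_P$. The proof of Lemma \ref{lem:sound} uses only \eqref{eq:sum}, the constraints of Steps 2--4, and \eqref{eq:path} with integers $d_j$. So \eqref{eq:weighted} implies that $P$ has an integer zero. Conversely, given such a zero, take the extension in Theorem \ref{thm:design} and let $\omega_j$ be the number of added leaders adjacent to $v_j$. Its eigenvector satisfies \eqref{eq:weighted}.
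\end{proof}

\begin{remark}
For integer weights the irrational eigenvalue is indispensable. By the argument above, \eqref{eq:weighted} can be met with integer weights and an integer $\lambda$ exactly when $W_0$ contains a nonzero integer vector $y$ such that $y_j$ divides $(\F y)_j$ for all $j$. This can be decided, because the existential theory of the integers with addition, order and divisibility is decidable \cite{Beltyukov1980,Lipshitz1978a}.
\end{remark}

\section{Conclusion}

The classification of destructive nodes was begun with the aim of characterizing controllability by topology. It was shown here that, for unweighted undirected graphs, determining the destructive topology structures is undecidable, and that their degree conditions produce all recursively enumerable sets. The difficulty is present when the followers form a path and the given leaders have two neighbors each. It disappears when the leaders of the path have one neighbor each, or when a new leader may use rational weights. The results leave room for complete characterizations with small numbers of destructive nodes. They do not determine the least number of followers for which the degree conditions are undecidable, or whether permanent controllability is decidable when the number of given leaders is bounded.

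\end{document}
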